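# Nyström Method vs Data-Independent Features: An Exponential Separation on Noisy Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method takes its basis functions from the data, and random Fourier features do not. We determine how much this matters for regression with the squared loss. The inputs lie on a $k$-dimensional real-analytic manifold, placed in $\mathbb R^d$ by an unknown affine map and perturbed by isotropic Gaussian noise of total magnitude $r\le1$. The target is any square-integrable function supported away from the boundary.

To resolve the target up to frequency $W$, the Nyström method with an RBF kernel needs $\widetilde O(W^k)$ uniformly sampled landmarks, provided that $d$ exceeds a fixed power of $W$. In contrast, every linear space of functions chosen independently of the placement needs dimension $\exp(\Omega(rW))$ for some placement. Random Fourier features match this bound up to a polynomial in the dimension of the space and in $W$. For fixed $r$, targets of smoothness $\beta$, and $m$ at most a small power of $d$, the worst-case squared errors with $m$ basis functions are $\widetilde O(m^{-2\beta/k})$ and $\Theta((\ln m)^{-2\beta})$, respectively. The lower bound also applies to the size of any data-independent pool from which features are later selected.

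## 1 Introduction

Large kernel machines are usually trained by restricting the predictor to the span of a few basis functions. Random Fourier features [18] draw these functions before seeing the data. The Nyström method [22] centers them at sampled examples, called landmarks.

Yang, Li, Mahdavi, Jin and Zhou [23] identified this data dependence as the essential difference between the two methods. Under an eigengap condition, they proved an additional error of $O(1/m)$ for the Nyström method, against the known $O(1/\sqrt m)$ for Fourier features. Their illustration was a planar signal padded with 100 noise coordinates, on which the Nyström method was perfect and Fourier features were near chance. They proposed to improve Fourier features by rejecting frequencies that fit the data poorly. Their comparison is between upper bounds, so it leaves open how large the gap is and whether a better data-independent construction could close it.

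Much of the later theory brings the two methods together. With suitable sampling, both are controlled by the effective dimension of the kernel [2, 3, 17, 20, 21], and in several settings data-independent sketches have similar guarantees for the kernel matrix [1, 8]. On manifolds without input noise, Gaussian kernel machines adapt to the intrinsic dimension [11], and Fourier features give low-dimensional embeddings [6].

The closest lower bounds are of two kinds. The bounds in [4, 15, 24] cover very general feature maps, but they fix the input distribution and vary the target. They therefore constrain the Nyström method as well, and cannot separate it from anything. The analyses in [10, 19] treat a low-dimensional signal in high-dimensional noise, but for specific random feature and kernel models. We need a bound for *all* feature maps when the input distribution itself reveals the hidden structure.

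**Contributions** We prove such a bound for the squared loss on every analytic manifold with isotropic Gaussian noise. Let $\delta$ be the noise level per coordinate, so that the noise vector has length about $r=\delta\sqrt d\le1$. The Nyström method is affected only by $\delta$: it resolves frequency $W$ with $\widetilde O(W^k)$ landmarks when $\delta$ is polynomially small in $W$. Data-independent features are affected by $r$: for the worst placement of the manifold, $m$ of them miss a constant fraction of the target's energy above frequency $C\ln(2m)/r$. Ordinary random Fourier features reach this frequency up to a constant factor when $r$ is fixed and $d$ is large. In this model, their weakness is shared by every data-independent method.

The main step is an exact coupling. We construct exponentially many placements of the manifold and exponentially many points, such that every point is a noisy sample from every placement. A feature map then gives a low-rank approximation of the table of target values, and the spectrum of that table can be computed.

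## 2 A Unified Framework for Learning on Noisy Manifolds

Let $\Gamma$ be an injective real-analytic map with injective differential from a neighborhood of $[0,1]^k$ into $\mathbb R^D$. A latent variable $t\in[0,1]^k$ has a density bounded above and away from zero. By compactness, there is $A\ge1$ such that the density lies in $[1/A,A]$ and

$$\|\partial_v^j\Gamma(t)\|\le j!\,A^j,\qquad \|\Gamma(t)-\Gamma(t')\|\ge\|t-t'\|/A \tag{1}$$

for all $t,t'\in[0,1]^k$, unit vectors $v$, and $j\ge1$.

Let $d\ge16D$. A *placement* is a pair $(\mathbf c,U)$, where $\mathbf c\in\mathbb R^d$ and $U\in\mathbb R^{d\times D}$ has singular values in $[1/2,2]$. The observed input is

$$\mathbf x=\mathbf c+U\Gamma(t)+\xi,\qquad \xi\sim\mathcal N(0,\delta^2I_d),\qquad r=\delta\sqrt d\in(0,1], \tag{2}$$

with $\xi$ independent of $t$.

The target is a real Borel function $g$ on $\mathbb R^k$ that vanishes outside $[1/4,3/4]^k$ and has $\|g\|_{L^2}\le1$. With the unitary Fourier transform, its energy above frequency $W$ is

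$$T_g(W)=\int_{\|\omega\|>W}|\widehat g(\omega)|^2\,d\omega .$$

As in [23], we identify a method with the linear space $\mathcal H_a$ in which it searches for a predictor. The error of this space is

$$\mathcal E(\mathcal H_a)=\inf_{f\in\mathcal H_a}\mathrm E\,(f(\mathbf x)-g(t))^2. \tag{3}$$

The coefficients of $f$ are unrestricted, so a lower bound on (3) holds for every sample size and every regularizer. Taking $f=0$ shows that $\mathcal E\le A$.

**Random Fourier Features** For the RBF kernel $\kappa(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2\sigma^2)$, draw $\mathbf u_1,\dots,\mathbf u_m$ independently from $\mathcal N(0,\sigma^{-2}I_d)$. The space $\mathcal H_a^f$ is spanned by the functions $\sin(\mathbf u_j^\top\mathbf x)$ and $\cos(\mathbf u_j^\top\mathbf x)$.

**The Nyström Method** Draw landmarks $\widehat{\mathbf x}_1,\dots,\widehat{\mathbf x}_m$ independently from (2). The space $\mathcal H_a^n$ is spanned by the functions $\kappa(\cdot,\widehat{\mathbf x}_j)$. The landmarks are as noisy as all other inputs.

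**Data-Independent Spaces** A random linear space of Borel functions on $\mathbb R^d$ is *data independent* if its law does not depend on the placement. The law may depend on $\Gamma$, the density of $t$, $r$, and even $g$. The basis functions need not be bounded, continuous, independent of each other, or related to a kernel.

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\Gamma$, $A$, and the exponent $s$ where it appears. In particular, they do not depend on $d$ or the placement.

## 3 Main Theoretical Results

All statements in this section concern model (2). The first says that the number of landmarks is governed by the intrinsic dimension $k$.

**Theorem 1** *Let $s>0$, $W\ge2$, $\sigma=1/W$ and $m\ge CW^k\ln^{2k+1}W$. For every target and every placement,*

$$\mathrm E\,\mathcal E(\mathcal H_a^n)\le C\left(T_g(W)+W^{-s}+\delta\,W^{D-k+2}\ln^kW\right).$$

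Our main result is the lower bound.

**Theorem 2** *For every target and every data-independent space $\mathcal H_a$ of dimension at most $m$, there is a placement for which*

$$\mathrm E\,\mathcal E(\mathcal H_a)\ge c\,T_g\!\left(\frac{C\ln(2m)}{r}\right)-2Ae^{-d/32}.$$

*If $\|\Gamma(t)\|=1$ for all $t$, the placement can be taken with $\mathbf c=0$, with $r$ replaced by $r^2$ in the bound.*

Random Fourier features attain the same dependence on $rW$.

**Theorem 3** *Let $s>0$, $W\ge2$, $\sigma^{-2}=\min(W/r,W^2)$ and $m\ge W^{D+s}e^{CrW}$. For every target and every placement,*

$$\mathrm E\,\mathcal E(\mathcal H_a^f)\le C\left(T_g(W)+W^{-s}+\delta^2W^{D+2}\right).$$

Take $W=C\ln(2m)/r$ in Theorem 3 and compare with Theorem 2. For each target, $\mathrm{poly}(m/r)$ Fourier features match the worst-placement error of the best data-independent space of dimension $m$, up to a constant factor and the displayed additive terms.

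To obtain rates, let $\mathcal G_\beta$ be the set of targets with $\int(1+\|\omega\|)^{2\beta}|\widehat g|^2\le1$.

**Corollary 1** *Fix $\beta>0$ and $r\in(0,1]$, put $a=1/(2D+4+4\beta)$, and let $d$ be sufficiently large. The constants below may also depend on $\beta$ and $r$, and $\widetilde O$ hides powers of $\ln m$ or $\ln N$.*

*(i) For $2\le m\le d^a$ and a suitable bandwidth, $\mathrm E\,\mathcal E(\mathcal H_a^n)=\widetilde O(m^{-2\beta/k})$, uniformly over $\mathcal G_\beta$ and all placements.*

*(ii) For $2\le m\le\exp(d^a)$, the smallest worst-case expected error of a data-independent space of dimension $m$, over $\mathcal G_\beta$ and all placements, is $\Theta((\ln m)^{-2\beta})$. Random Fourier features attain this order.*

*(iii) Suppose we have $2\le N\le d^a$ independent examples with $|y|\le1$ and $\mathrm E[y\mid t,\xi]=g(t)$, where $g\in\mathcal G_\beta$. Use a suitable number of them as landmarks, fit least squares in $\mathcal H_a^n$ on the others, and clip the prediction to $[-1,1]$. With a suitable bandwidth, the result satisfies*

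$$\mathrm E(\widehat f(\mathbf x)-g(t))^2=\widetilde O\big(N^{-2\beta/(2\beta+k)}\big).$$

Up to logarithms, the rate in (iii) is the classical one for a learner who observes $t$ itself.

**Remark** Suppose that a procedure draws at most $B$ data-independent candidate features, and then uses the inputs and labels to select, reweight or linearly combine them. Its predictor lies in the span of the candidates, so Theorem 2 applies with $m=B$. This covers the rejection procedure proposed in [23], leverage-score resampling from a pool, and tuning over a fixed finite set of bandwidths. Each needs $\exp(\Omega(rW))$ candidates to resolve frequency $W$.

## 4 Analysis

We first prove the lower bound, and then the two upper bounds.

### 4.1 One set of points for many placements

Write $a\circ b$ for the coordinatewise product of $a,b\in\{\pm1\}^n$, and let $\chi_S(w)=\prod_{i\in S}w_i$. For a vector-valued function $F=\sum_SF_S\chi_S$ on $\{\pm1\}^n$, put $\|F\|_*=\sum_S\|F_S\|$. This norm is submultiplicative for products of scalar functions and for inner products of vector-valued ones.

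The following factorization is standard. Applying it to a power series is the device of Krivine [16].

**Lemma 1** *Let $F:\{\pm1\}^n\to\mathbb R^D$ satisfy $\|F\|_*\le\rho$. In some Euclidean space there are linear isometric embeddings $J_a$ of $\mathbb R^D$ and vectors $p_b$ with $\|p_b\|=\rho$ such that $J_a^\top p_b=F(a\circ b)$ for all $a,b$.*

*Proof.* The case $F=0$ is trivial. Otherwise let $\theta_S=\|F_S\|/\|F\|_*$. Using one block for each $S$ with $\theta_S>0$, set

$$J_av=\big(\sqrt{\theta_S}\,\chi_S(a)\,v\big)_S,\qquad p_b=\big(\chi_S(b)F_S/\sqrt{\theta_S}\big)_S .$$

Then $J_a^\top J_a=I$, $J_a^\top p_b=F(a\circ b)$ and $\|p_b\|=\|F\|_*$. One extra coordinate raises this norm to $\rho$. ∎

Let $\eta=r/(8A)$. Given $t_0\in[1/8,7/8]^k$ and $h\in\mathbb R^k$ with $\|h\|\le\eta/n$, define

$$t_{ab}=t_0+(a^\top b)\,h\in[0,1]^k .$$

**Proposition 1** *There are linear isometric embeddings $J_a$, offsets $o_a$ with $\|o_a\|\le C$, and points $p_b$ such that, for all $a,b\in\{\pm1\}^n$, the residual $e_{ab}=p_b-o_a-J_a\Gamma(t_{ab})$ satisfies*

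$$J_a^\top e_{ab}=0,\qquad\|e_{ab}\|=r. \tag{4}$$

*If $\|\Gamma\|\equiv1$ and $\eta$ is replaced by $r^2/(8A)$, one can take $o_a=0$.*

*Proof.* Let $\Delta(w)=\Gamma(t_0+h\sum_iw_i)-\Gamma(t_0)$. By (1), $\Delta$ equals its Taylor series in $\sum_iw_i$. Since $\|(\sum_iw_i)^j\|_*\le n^j$,

$$\|\Delta\|_*\le\sum_{j\ge1}(A\eta)^j\le r/7 .$$

Apply Lemma 1 to $\Delta$ with $\rho=r/2$, obtaining $J_a$ and $p_b'$. The vector $p_b'-J_a\Delta(a\circ b)$ is orthogonal to the range of $J_a$, and its squared norm is $r^2/4-\|\Delta(a\circ b)\|^2$.

It remains to make this norm constant. Apply Lemma 1 to the scalar function $-\|\Delta(w)\|^2/2$ with $\rho=3r^2/8$. After rescaling, we get vectors $P_a,Q_b$ with

$$\|P_a\|^2=\|Q_b\|^2=3r^2/8,\qquad P_a^\top Q_b=-\|\Delta(a\circ b)\|^2/2 .$$

In the direct sum of the two spaces, put $p_b=(p_b',Q_b)$ and $o_a=(-J_a\Gamma(t_0),P_a)$, and let $J_a$ map into the first summand. Then

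$$e_{ab}=\big(p_b'-J_a\Delta(a\circ b),\ Q_b-P_a\big).$$

Its second block has squared norm $3r^2/4+\|\Delta(a\circ b)\|^2$, which proves (4).

In the spherical case, $\|\Gamma(t_0)+\Delta\|_*\le1+r^2/7\le\sqrt{1+r^2}$. Lemma 1, applied to $\Gamma(t_0)+\Delta$ with $\rho=\sqrt{1+r^2}$, gives (4) with $o_a=0$. ∎

This configuration may have exponentially large dimension. A Gaussian matrix will bring it into $\mathbb R^d$, and (4) ensures that each residual becomes noise with exactly the law in (2).

### 4.2 Proof of Theorem 2

Let $n=32\lceil\log_2(2m)\rceil$. Let $\Pi$ be the following distribution of $(\mathbf c,U)$. The entries of $U$ are independent $\mathcal N(0,1/d)$, and $\mathbf c$ is independently uniform on $[-R-\sqrt R,R+\sqrt R]^d$. The large number $R$ is chosen below and does not depend on the space.

Fix a deterministic space $\mathcal H_a$ of dimension at most $m$. Let $f_{\mathbf c,U}\in\mathcal H_a$ be any measurable choice of predictors, and define

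$$L(t)=\mathrm E_{\Pi,\xi}\big(f_{\mathbf c,U}(\mathbf c+U\Gamma(t)+\xi)-g(t)\big)^2 .$$

We will bound $\mathrm E_tL(t)$ from below.

**Step 1: coupling.** Fix $t_0$ and $h$, and take the configuration of Proposition 1. Let $Z$ be a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries. Let $\zeta$ be independently uniform on $[-R,R]^d$. Define

$$U_a=ZJ_a,\qquad\mathbf c_a=Zo_a+\zeta,\qquad\mathbf x_b=Zp_b+\zeta .$$

For every pair $a,b$,

$$\mathbf x_b=\mathbf c_a+U_a\Gamma(t_{ab})+Ze_{ab}.$$

By (4), $U_a$ has the law of $U$, and $Ze_{ab}\sim\mathcal N(0,\delta^2I_d)$ is independent of $U_a$.

Let $\Omega$ be the event that $\max_a\|Zo_a\|_\infty\le\sqrt R$. Choose $R$ so that $(1+R^{-1/2})^d\le2$ and $\Pr(\Omega)\ge1/2$. Since $\|o_a\|\le C$, one choice works for all $t_0$ and $h$. Given $Z\in\Omega$, the density of $\mathbf c_a$ is at most twice the density of $\mathbf c$ under $\Pi$. Integrating first over $\zeta$ and then over $Z$ gives

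$$\mathrm E\Big[1_\Omega\big(f_{\mathbf c_a,U_a}(\mathbf x_b)-g(t_{ab})\big)^2\Big]\le2L(t_{ab}). \tag{5}$$

**Step 2: rank.** For every $Z$ and $\zeta$, the matrix $[f_{\mathbf c_a,U_a}(\mathbf x_b)]_{a,b}$ has rank at most $m$.

The entries of $[g(t_{ab})]_{a,b}$ depend only on $a\circ b$. Its eigenvectors are therefore the characters $\chi_S$, with eigenvalues $2^n\mu_{|S|}(t_0)$, where for uniform $w\in\{\pm1\}^n$,

$$\mu_j(t_0)=\mathrm E_w\Big[g\Big(t_0+h\sum_iw_i\Big)\,w_1\cdots w_j\Big].$$

Let $I=[n/8,7n/8]$. For integers $j\in I$, the multiplicity satisfies $\binom nj\ge2^{n/8}\ge2m$. By the Eckart–Young theorem, a best rank-$m$ approximation removes $m$ eigenvalues, so it leaves at least half of each such level. Thus, for every $Z$ and $\zeta$, and with $a,b$ independent and uniform,

$$\mathrm E_{a,b}\big(f_{\mathbf c_a,U_a}(\mathbf x_b)-g(t_{ab})\big)^2\ge\frac12\sum_{j\in I}\binom nj\mu_j(t_0)^2 .$$

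Together with (5) and $\Pr(\Omega)\ge1/2$, this yields

$$\sum_{j\in I}\binom nj\mu_j(t_0)^2\le8\,\mathrm E_{a,b}L(t_{ab}). \tag{6}$$

**Step 3: averaging over $t_0$.** As a function on $\mathbb R^k$, $\mu_j$ vanishes outside $[1/8,7/8]^k$, because $n\|h\|\le1/8$. Its Fourier transform is

$$\widehat g(\omega)\,\cos^{n-j}(\omega^\top h)\,\big(i\sin(\omega^\top h)\big)^j .$$

Integrate (6) over $t_0\in[1/8,7/8]^k$ and apply Plancherel's theorem:

$$\int|\widehat g(\omega)|^2\,\Pr\!\big[\mathrm{Bin}(n,\sin^2(\omega^\top h))\in I\big]\,d\omega\le8\int_{[0,1]^k}L(t)\,dt\le8A\,\mathrm E_tL(t). \tag{7}$$

**Step 4: averaging over $h$.** If $\sin^2(\omega^\top h)\in[1/4,3/4]$, Chebyshev's inequality shows that the probability in (7) is at least $1-16/n\ge1/2$.

Draw $h$ uniformly from $[0,\eta/(n\sqrt k)]^k$. Suppose that $\|\omega\|>\pi kn/\eta$, and condition on all coordinates of $h$ except one where $|\omega_i|$ is largest. Then $\omega^\top h$ is uniform on an interval of length at least $\pi$. The set $\{\phi:\sin^2\phi\in[1/4,3/4]\}$ has period $\pi/2$ and fills one third of each period. It therefore has probability at least $2/9$. Averaging (7) gives

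$$\mathrm E_tL(t)\ge\frac1{72A}\,T_g(\pi kn/\eta),\qquad\text{where}\quad\frac{\pi kn}\eta\le\frac{C\ln(2m)}r. \tag{8}$$

**Step 5: choosing a placement.** Taking $f_{\mathbf c,U}$ arbitrarily close to optimal shows that $\mathrm E_\Pi\,\mathcal E(\mathcal H_a)$ obeys the same lower bound. Universally measurable near-minimizers exist by the Jankov–von Neumann selection theorem. The bound holds for each fixed space, so it also holds after averaging over a data-independent space.

The singular values of $U$ lie within $\sqrt{D/d}+\epsilon$ of $1$ with probability at least $1-2e^{-d\epsilon^2/2}$ [5]. With $\epsilon=1/4$ and $d\ge16D$, the pair $(\mathbf c,U)$ fails to be a placement with probability at most $2e^{-d/32}$. Since $\mathcal E\le A$, such pairs contribute at most $2Ae^{-d/32}$. Some placement therefore satisfies the claim.

In the spherical case, use the second part of Proposition 1 and set $\mathbf c=\zeta=0$ throughout. ∎

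### 4.3 Two tools for the upper bounds

Both methods commute in law with rigid motions of $\mathbb R^d$. We may therefore assume that $\mathbf x=(z(t),0)+\xi$, where $z(t)=S\Gamma(t)\in\mathbb R^D$ and $S=(U^\top U)^{1/2}$.

**Lemma 2** *For $W\ge2$ there is a real function $G$ on $\mathbb R^D$ such that $\widehat G$ is supported in the ball of radius $CW$, $\|G\|_{L^2}\le C$, and*

$$\mathrm E\,(G(z(t))-g(t))^2\le C\,(T_g(W)+W^{-s}).$$

*Proof.* Composition with $S^{-1}$ changes only the constants, so assume that $S=I$. Let $g_W$ be the part of $g$ with frequencies at most $W$. Then $\mathrm E(g(t)-g_W(t))^2\le A\,T_g(W)$.

On a tubular neighborhood of the manifold there is a smooth submersion $\tau$ with $\tau(\Gamma(t))=t$. Let $\psi$ be a smooth cutoff, compactly supported in this neighborhood and equal to one on $\Gamma([0,1]^k)$. The function $G_0=\psi\cdot(g_W\circ\tau)$ satisfies $G_0\circ\Gamma=g_W$ on the cube, and $\|G_0\|_{L^2}\le C$.

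If $\|\omega\|\le W$ and $\|\nu\|\ge C_0W$ with $C_0$ large, the phase $\omega^\top\tau(z)-\nu^\top z$ has gradient of norm at least $\|\nu\|/2$ on the support of $\psi$. Its higher derivatives are $O(\|\nu\|)$. Repeated integration by parts [12, Theorem 7.7.1] gives, for every $l$,

$$\Big|\int\psi(z)\,e^{i(\omega^\top\tau(z)-\nu^\top z)}dz\Big|\le C_l\|\nu\|^{-l}.$$

Since $\|\widehat{g_W}\|_{L^1}\le CW^{k/2}$, a large $l$ gives $\int_{\|\nu\|>C_0W}|\widehat{G_0}|\le CW^{-s}$. Let $G$ be $G_0$ with these frequencies removed. Then $\|G-G_0\|_\infty\le CW^{-s}$. ∎

**Lemma 3** *If $Y$ is a polynomial of degree at most two in Gaussian variables and $\|Y\|_2\le1/(4e)$, then $\|e^Y-1\|_2\le4e\|Y\|_2$.*

*Proof.* Hypercontractivity gives $\|Y\|_p\le p\|Y\|_2$ for $p\ge2$ [13]. Hence

$$\|e^Y-1\|_2\le\sum_{j\ge1}\frac{(2j\|Y\|_2)^j}{j!}\le\sum_{j\ge1}(2e\|Y\|_2)^j\le4e\|Y\|_2.\qquad∎$$

### 4.4 Proof of Theorem 1

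We first approximate $G$ with noise-free landmarks and controlled coefficients, by the norming-set method of [14]. We then use the observation of El Karoui [7] that high-dimensional noise approximately rescales the off-diagonal entries of an RBF kernel matrix. We may assume that $\delta W^2\le c$, since otherwise the claim follows from $\mathcal E\le A$.

**Step 1: the landmarks cover the cube.** Let $q=\lceil(D+s)\log_2W\rceil$. Divide $[0,1]^k$ into cells of side $\ell=1/\lceil8A\sqrt k/\sigma\rceil$, and divide each cell into subcells of side $\ell/(4kq^2)$. There are $M\le CW^kq^{2k}$ subcells.

The probability that some subcell contains no latent landmark is at most $Me^{-m/(AM)}\le W^{-s}$. This event contributes at most $AW^{-s}$. Outside it, keep the first latent landmark $t_j$ in each subcell, and write $z_j=z(t_j)$.

**Step 2: approximation without noise.** Let $\|\cdot\|_\kappa$ be the RKHS norm of the RBF kernel on $\mathbb R^D$. Then

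$$\|G\|_\kappa^2=(2\pi\sigma^2)^{-D/2}\int|\widehat G(\nu)|^2e^{\sigma^2\|\nu\|^2/2}d\nu\le CW^D .$$

For $\lambda>0$, let $K=[\kappa(z_i,z_j)]$ and $\alpha=(K+\lambda I)^{-1}(G(z_j))_j$. The residual $H=G-\sum_j\alpha_j\kappa(\cdot,z_j)$ satisfies $H(z_j)=\lambda\alpha_j$. Expanding $\|G\|_\kappa^2$ gives

$$\|H\|_\kappa^2+2\lambda\|\alpha\|^2\le\|G\|_\kappa^2\le CW^D. \tag{9}$$

The function $H$ extends to an entire function with $|H(z+iz')|\le\|H\|_\kappa e^{\|z'\|^2/\sigma^2}$. Let $t_Q$ be the center of a cell $Q$, and let $v$ be a unit vector. By (1), the power series of $z(t_Q+uv)$ stays within $\sigma$ of $z(t_Q)$ for complex $|u|\le\sigma/(4A)$. On this disc, $|H(z(t_Q+uv))|\le3\|H\|_\kappa$.

The diameter of $Q$ is at most half the radius of the disc. By Cauchy's estimates, the degree-$q$ Taylor polynomial $P$ of $H\circ z$ at $t_Q$ has error at most $3\cdot2^{-q}\|H\|_\kappa$ on $Q$.

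Markov's polynomial inequality gives $|\partial_iP|\le(2q^2/\ell)\sup_Q|P|$ on $Q$. So $P$ varies by at most $\frac12\sup_Q|P|$ on each subcell, and $\sup_Q|P|\le2\max_{t_j\in Q}|P(t_j)|$. Consequently,

$$\sup_{t\in Q}|H(z(t))|\le2\lambda\max_{t_j\in Q}|\alpha_j|+9\cdot2^{-q}\|H\|_\kappa .$$

Each cell has probability at most $CW^{-k}$. Squaring, summing over cells and using (9), we obtain

$$\mathrm E\,H(z(t))^2\le C\big(\lambda W^{D-k}+W^{-s}\big). \tag{10}$$

**Step 3: the effect of noise.** Let $\xi_j$ be the noise of landmark $j$, and view $z=z(t)$ and $z_j$ as vectors of $\mathbb R^d$. Then

$$e^{r^2/\sigma^2}\kappa(\mathbf x,\widehat{\mathbf x}_j)=\kappa(z,z_j)\,e^{Y_j},\qquad Y_j=-\frac{2(z-z_j)^\top(\xi-\xi_j)+\|\xi-\xi_j\|^2-2r^2}{2\sigma^2}.$$

Condition on all latent variables, which fixes $\alpha$. Each $Y_j$ is then a centered quadratic Gaussian polynomial with

$$\|Y_j\|_2\le CW^2(\delta+\delta^2\sqrt d)\le C\delta W^2 .$$

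Take $f=e^{r^2/\sigma^2}\sum_j\alpha_j\kappa(\cdot,\widehat{\mathbf x}_j)\in\mathcal H_a^n$. By Lemma 3 and Minkowski's inequality, the conditional $L^2$ distance between $f(\mathbf x)$ and $\sum_j\alpha_j\kappa(z,z_j)$ is at most $C\delta W^2\sum_j|\alpha_j|\kappa(z,z_j)$.

Each cell holds $(4kq^2)^k$ of the kept landmarks. The second inequality in (1) therefore gives $\sum_j\kappa(z,z_j)\le Cq^{2k}$ and $\mathrm E_t\,\kappa(z,z_j)\le CW^{-k}$. By Cauchy–Schwarz and (9),

$$\mathrm E\Big(f(\mathbf x)-\sum_j\alpha_j\kappa(z,z_j)\Big)^2\le C\delta^2W^4q^{2k}W^{-k}\|\alpha\|^2\le\frac{C\delta^2q^{2k}W^{D-k+4}}\lambda. \tag{11}$$

Choose $\lambda=\delta W^2q^k$, and combine (10), (11) and Lemma 2. ∎

### 4.5 Proof of Theorem 3

We may assume that $\delta W\le c$, since otherwise the claim follows from $\mathcal E\le A$. Put $v=\sigma^{-2}$, so that $v\le W^2$, $vr\le W$ and $W^2/v\le1+rW$.

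Split $\mathbf u=(\nu,\mathbf u')$ and $\xi=(\xi_0,\xi')$ into the first $D$ coordinates and the rest. Let $\varphi$ be the density of $\mathcal N(0,vI_D)$, and let $r_1^2=\mathrm E\|\xi'\|^2\le r^2$. Define

$$b(\mathbf u)=(2\pi)^{-D/2}e^{vr_1^2/2}\,\frac{\widehat G(\nu)}{\varphi(\nu)},\qquad f(\mathbf x)=\mathrm{Re}\,\frac1m\sum_{j=1}^mb(\mathbf u_j)e^{i\mathbf u_j^\top\mathbf x}.$$

Then $f\in\mathcal H_a^f$. For fixed $\mathbf x$, its variance over the frequencies is at most

$$\frac{\mathrm E|b|^2}m\le\frac{Cv^{D/2}e^{vr^2+CW^2/v}}m\le\frac{CW^De^{CrW}}m\le CW^{-s}.$$

Its mean is $G(z+\xi_0)e^Y$, where $Y=-v(\|\xi'\|^2-r_1^2)/2$ satisfies $\|Y\|_2\le v\delta^2\sqrt d\le\delta W$.

The support and $L^2$ bounds of Lemma 2 give $|G|\le CW^{D/2}$ and $\|\nabla G\|\le CW^{D/2+1}$. With Lemma 3 and $\mathrm E\|\xi_0\|^2=D\delta^2$, these imply

$$\mathrm E\big(G(z+\xi_0)e^Y-G(z)\big)^2\le C\delta^2W^{D+2}.$$

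Adding the error in Lemma 2 completes the proof. ∎

### 4.6 Proof of Corollary 1

We have $T_g(W)\le W^{-2\beta}$ on $\mathcal G_\beta$. Take $s=2\beta$. When $W\le Cd^a$, the terms containing $\delta$ are $O(W^{-2\beta})$ in both Theorem 1 and Theorem 3. Bounded values of $m$ and $N$ are absorbed in the constants.

For (i), take $W=c(m/\ln^{2k+1}m)^{1/k}$ in Theorem 1.

For the upper bound in (ii), use $\lfloor m/2\rfloor$ frequencies and $W=c\ln m$ in Theorem 3. For the lower bound, let $W=C\ln(2m)/r$ with $C$ large, and let $\psi_0$ be a fixed nonzero smooth function supported in $[1/4,3/4]^k$. The target

$$g(t)=cW^{-\beta}\psi_0(t)\cos(2Wt_1)$$

lies in $\mathcal G_\beta$ and has $T_g(W)\ge cW^{-2\beta}$. Apply Theorem 2, whose exponentially small term is negligible for large $d$.

For (iii), we use a leave-one-out argument in the style of [9]. Condition on the landmarks. Consider the least-squares fit to the remaining $N-m$ examples together with one independent test example. Let $\varepsilon_i$ be its residuals and $h_i$ its leverages, so that $\sum_ih_i\le m$.

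If $h_i<1$, the residual obtained by leaving out example $i$ is $\varepsilon_i/(1-h_i)$. After clipping, its square is at most

$$\min\{4,\ \varepsilon_i^2/(1-h_i)^2\}\le\varepsilon_i^2+8h_i .$$

The right side is also a valid bound when $h_i=1$. Average over $i$, use exchangeability, and subtract $\mathrm E(y-g(t))^2$. This gives

$$\mathrm E(\widehat f(\mathbf x)-g(t))^2\le\mathrm E\,\mathcal E(\mathcal H_a^n)+\frac{8m}{N-m+1}.$$

Take $W=N^{1/(2\beta+k)}$ and $m=\lceil CW^k\ln^{2k+1}W\rceil$. ∎

## 5 Case Studies

We give two explicit instances. The first shows an exponential gap at constant accuracy, and the second concerns classification.

**A Noisy Segment** Let $k=D=1$, $\Gamma(t)=t$ and $r=1$, with $t$ uniform. Take $g(t)=\psi_0(t)\cos(d^{1/5}t)$, where $\psi_0$ is a smooth bump as above with $\|\psi_0\|_{L^2}=1$.

By Theorem 1 with $W=2d^{1/5}$, the expected error with $\widetilde O(d^{1/5})$ landmarks tends to zero as $d\to\infty$, uniformly over placements. By Theorem 2, every data-independent space of dimension at most $\exp(cd^{1/5})$ has expected error at least $c$ for some placement, once $d$ is large.

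**Two Noisy Clusters** The next model is a Gaussian analogue of the illustration in [23]. Let $y$ be uniform on $\{\pm1\}$, and let

$$\mathbf x=\gamma y\mathbf v+\xi,\qquad\|\mathbf v\|\in[1/2,2],\qquad0<\gamma\le r,$$

with $\xi$ as in (2). The unknown placement is now $\mathbf v$. Classifiers have the form $\mathrm{sign}(f)$ with $f\in\mathcal H_a$, where $\mathrm{sign}(0)=1$. Put $n=1+\lfloor r^2/\gamma^2\rfloor$.

**Theorem 4** *In this model, for every bandwidth and every $\mathbf v$, the best classifier from $\mathcal H_a^n$ has expected error at most $2^{1-m}+Cn^2/d$. For every data-independent space of dimension at most $m\le n$, there is a $\mathbf v$ for which its best classifier has expected error at least*

$$\frac12-\sqrt{\frac{m\ln(en/m)}{2n}}-2e^{-d/32}.$$

*Proof.* With probability $1-2^{1-m}$, there are landmarks $\widehat{\mathbf x}_+$ and $\widehat{\mathbf x}_-$ from the two classes. The function $\kappa(\cdot,\widehat{\mathbf x}_+)-\kappa(\cdot,\widehat{\mathbf x}_-)$ has the correct sign when

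$$\|\mathbf x-\widehat{\mathbf x}_{-y}\|^2-\|\mathbf x-\widehat{\mathbf x}_y\|^2>0 .$$

This difference has mean $4\gamma^2\|\mathbf v\|^2\ge\gamma^2$ and variance at most $Cr^4/d$. Chebyshev's inequality gives the first claim.

For the second, fix the space and a near-optimal predictor $f_{\mathbf v}$ for each $\mathbf v$. Draw $\mathbf v_1,\dots,\mathbf v_n$ independently from $\mathcal N(0,I_d/d)$. For $b\in\{\pm1\}^n$, put

$$\mathbf x_b=\gamma\sum_{i=1}^nb_i\mathbf v_i+\zeta,\qquad\zeta\sim\mathcal N\Big(0,\frac{r^2-(n-1)\gamma^2}dI_d\Big),$$

with $\zeta$ independent. For uniform $b$ and given $\mathbf v_i$, the pair $(\mathbf x_b,b_i)$ is an exact sample from the model with $\mathbf v=\mathbf v_i$.

Homogeneous halfspaces in $\mathbb R^m$ have VC dimension $m$. By Sauer's lemma, the vector $(\mathrm{sign}\,f_{\mathbf v_i}(\mathbf x))_{i\le n}$ takes at most $(en/m)^m$ values as $\mathbf x$ varies. This set of values does not depend on $b$. By the sub-Gaussian maximal inequality, the expected largest inner product of $b$ with one of them is at most $\sqrt{2nm\ln(en/m)}$.

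The error averaged over $i$ is therefore at least $1/2-\sqrt{m\ln(en/m)/(2n)}$. Average over the space, and remove the event $\|\mathbf v\|\notin[1/2,2]$ as in Step 5 of Section 4.2. ∎

When $1\ll r^2/\gamma^2\ll\sqrt d$, a few landmarks classify almost perfectly. Any $o(r^2/\gamma^2)$ data-independent features remain near chance for some $\mathbf v$.

## 6 Conclusion and Discussion

On analytic manifolds with high-dimensional isotropic Gaussian noise, data-dependent basis functions can be exponentially more efficient than data-independent ones. The Nyström method needs a number of landmarks polynomial in the resolution, and no eigengap has to be assumed. Every data-independent space needs exponential dimension for some placement. Random Fourier features already meet this limit up to a polynomial, and selecting from a subexponential pool cannot get past it.

Several questions remain open. The exponential lower bound concerns linear predictors under the squared loss, and for classification we prove only the polynomial bound of Theorem 4. The constants in the exponents of Theorems 2 and 3 do not match. The coupling uses analyticity, and Theorem 1 uses a common noise level for all examples.

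Theorem 2 does not restrict frequencies that are *constructed* from the data, for example along estimated principal directions. Our results suggest looking there for a Fourier method that competes with the Nyström method.
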